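# Four Laws of Shunting: Sharp Reversal Asymptotics in Generic Scenes, and When Backing In Wins

Claude

*Autonomous unpublished manuscript*

## Abstract

A car allowed $K$ reversals can keep some best clearance $A_K$ on the way to its goal. As $K$ grows, $A_K$ rises to a ceiling $A_\infty$ that does not depend on the steering. We determine how fast. For a generic smooth body in a generic bounded smooth scene, and almost every start and goal with $A_\infty>0$, there are **four laws**. Either $A_K=A_\infty$ for all large $K$, or $A_\infty-A_K$ is asymptotic to a constant times $K^{-2}$, $K^{-1}$ or $K^{-2/3}$. The same holds for polygonal bodies and scenes that meet explicit nondegeneracy conditions. The law and its exact constant are read from the two or three contacts at each bottleneck.

Two applications concern rectangular cars with the rear axle in the rear half of the body. Take a perpendicular bay that the car can enter and that is no wider than five-sixths of its length. If the aisle is wider than the bay, **reverse-in keeps at least as much clearance as forward-in at every sufficiently large budget**, whatever the turning radius. It keeps strictly more when the turn, rather than the final fit, limits $A_\infty$. Second, the car studied by Shavit (2026) needs $(C+o(1))/\sqrt\varepsilon$ manoeuvres to turn around in a corridor $\varepsilon$ metres wider than its diagonal, with $C\approx14.17$. The previous bounds on the coefficient were $3.956$ and $395.76$.

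**Keywords:** parking; nonholonomic constraints; reversal budget; clearance; motion-planning complexity; isoperimetric inequality

---

## 1. Introduction

A driver in a tight place can trade effort for room. One more change of gear may buy several centimetres, and the next may buy almost nothing. In other places a few corrections buy all the room there is.

Shavit (2026) made this trade precise. Resource-bounded access $A_K$ is the best clearance available with at most $K$ reversals, and eventual access $A_\infty$ is its limit. The limit depends only on which poses are connected to which, so the whole effect of steering lies in the penalty $A_\infty-A_K$. That paper certifies bounds on $A_K$ in one parking scene and finds the order of the manoeuvre count for one kind of turnaround. The general question remains:

> How much clearance does a budget of reversals buy, and which feature of the scene sets the price?

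We answer it for large budgets in generic scenes. The poses with clearance above $A_\infty$ form *rooms*, joined at isolated *passes*. As the required clearance approaches $A_\infty$, nearly all reversals are spent at the passes. We show that there are five nondegenerate kinds of pass and find the leading term of the cost of each. They give four laws (Theorem 1), and generically no other law occurs (Theorem 2).

Exact constants matter because two tasks can share a ceiling and an exponent and still differ in difficulty. Comparing the constants of reverse-in and forward-in gives a condition under which backing in wins at large budgets: for the cars and bays specified in Section 5, it is enough that the aisle be wider than the bay (Theorem 3).

---

## 2. From tubes around a path to the bottlenecks of a scene

### 2.1 Counting manoeuvres

A car can follow a fixed curve of poses within distance $\varepsilon$ using $O(\varepsilon^{-2})$ manoeuvres, and a sideways shift in a narrow corridor needs that many (Laumond, Sekhavat, & Lamiraux, 1998). Mirtich and Canny (1992) relate path complexity to clearance along a route, and Jean (2001) gives estimates, up to constant factors, for general nonholonomic systems. Barraquand and Latombe (1993) minimise reversals by search.

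Exact constants are known for a different problem: the least *length* needed to follow a prescribed curve inside a sub-Riemannian tube (Romero-Meléndez, Gauthier, & Monroy-Pérez, 2004; Boizot & Gauthier, 2012; Motta & Prandi, 2025). We borrow from that work the idea of advancing by repeated small loops. Here the cost is gear changes, curvature is bounded, and the obstacles determine both the route and the shape of the passage.

The closest result is Shavit's (2026, Appendix E) law $\Theta(\varepsilon^{-1/2})$ for a corridor turnaround. Its lower bound limits the progress of each manoeuvre separately, and our two-contact bounds refine that idea.

### 2.2 Critical poses and entry direction

Clearance is a minimum of distances. The Morse theory of such functions is established, and their critical points are balanced systems of contacts (Gershkovich & Rubinstein, 1997; Baryshnikov, Bubenik, & Kahle, 2014). The second-order analysis of such contacts is standard in grasping (Rimon & Burdick, 1998). Neither theory involves steering.

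Ricker (1948) and Kong, Le Vine, and Liu (2018) compare entry directions for single-arc manoeuvres. Shavit (2026) compares them over all paths, at small budgets in one scene, and asks where in parameter space reverse-in is ahead.

---

## 3. The kinematic geometry of shunting

### 3.1 Model and margins

A pose $q=(x,y,\theta)$ records the rear-axle midpoint and the heading. An admissible path is a Lipschitz curve with

$$
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad |\dot\theta|\le |v|/R, \tag{1}
$$

where $R>0$ is the minimum turning radius. A *manoeuvre* is a stretch in one gear, and a *reversal* is a change of gear. The *axle line* is the rear axle extended in both directions. The clearance $c(q)$ is the distance from the compact body to the closed obstacle set. It is Lipschitz in $q$.

Fix a start and a goal. Let $K^*(d)$ be the fewest reversals on an admissible path between them with $c>d$ throughout. Then $A_K>d$ exactly when $K^*(d)\le K$. We write

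$$
A=A_\infty=\sup_K A_K,\qquad N(\varepsilon)=K^*(A-\varepsilon),
$$

and assume $A>0$. Prescribing the first and last gear changes $K^*$ by at most two, so it affects none of our results.

### 3.2 Sideways motion is enclosed area

Place a reference pose at the origin with heading zero. Put $m=x\cos\theta+y\sin\theta$ and $n=x\sin\theta-y\cos\theta$. Sideways slip is measured by the form

$$
\omega=\sin\theta\,dx-\cos\theta\,dy=dn-m\,d\theta,
$$

and Eq. (1) becomes

$$
dn=m\,d\theta,\qquad v=\dot m+n\dot\theta,\qquad |v|\ge R|\dot\theta|. \tag{2}
$$

In words, a closed loop in the $(m,\theta)$-plane shifts the car sideways by the signed area it encloses. This gives the classical estimate, which we use to join pieces of path.

**Lemma 1 (following a curve).** Let $\Gamma$ be a piecewise $C^1$ curve of poses on which $h=\min(c-d,1)>0$. Its ends can be joined in $\{c>d\}$ with at most

$$
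M\Bigl(1+\int_\Gamma \frac{|dq|}{h}+\int_\Gamma\frac{|\omega|}{h^2}\Bigr)
$$

manoeuvres, where $M$ depends only on the body and $R$.

*Proof.* Cut $\Gamma$ into arcs of length $l=\kappa h$, the last possibly shorter. Here $h$ is taken at the start of the arc and $\kappa$ is a small constant. Use that start as the reference pose. Two segments parallel to $(2R,1)$ and $(2R,-1)$ reach the arc's final value of $(m,\theta)$. By Eq. (2), the remaining error in $n$ is at most $\int|\omega|+O(l^2)$.

A parallelogram of size $O(l)$ with the same side directions corrects any error up to $l^2$ in two manoeuvres. Repeat as needed. The path stays within $O(l)$ of the reference pose, so $c>d$ if $\kappa$ is small. Summing over the arcs gives the bound. $\square$

In particular, $A$ is the supremum of the levels $d$ at which start and goal are connected in $\{c>d\}$.

### 3.3 The most area a reversal can buy

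Let $\mathcal C=\{(m,\theta):m\ge R|\theta|\}$. A *forward run* is a Lipschitz plane curve with velocity in $\mathcal C$, and a *reverse run* has velocity in $-\mathcal C$. For a compact convex set $S$, define

$$
\beta(S)=\max_{P,P'\in S}\ \operatorname{area}\bigl(S\cap(P+\mathcal C)\cap(P'-\mathcal C)\bigr). \tag{3}
$$

The quantity $\beta$ increases with $S$, scales quadratically, and is unchanged by translations and by reflections in either axis. It is locally Lipschitz in $R$.

**Lemma 2 (isoperimetric inequality for shunting).** A closed curve in $S$ made of $k$ forward and $k$ reverse runs in alternation satisfies

$$
\Bigl|\oint m\,d\theta\Bigr|\le k\,\beta(S). \tag{4}
$$

Equality is attained for every $k$.

No long sequence of corrections therefore does better than one best pair, repeated. The proof uses the familiar device of uncrossing graphs by sorting them.

*Proof.* Each run is the graph of a $1/R$-Lipschitz function of $m$ over an interval. Each turning point is the left end, or the right end, of one forward and one reverse graph. Extend both graphs beyond it by the same horizontal ray. This gives forward functions $u_1,\dots,u_k$ and reverse functions $\tilde u_1,\dots,\tilde u_k$ on $\mathbb R$. The added rays cancel in pairs, so

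$$
\oint m\,d\theta=\int_{\mathbb R}\sum_i(\tilde u_i-u_i)\,dm .
$$

Sort each family pointwise into increasing order. Sorting preserves the sums and the Lipschitz constant.

At a given $m$, values outside the vertical slice of $S$ come only from added rays, so they occur equally often in both families. The slice is an interval. Hence, after sorting, $u_i(m)\ne\tilde u_i(m)$ implies that both values lie in the slice.

Suppose $u_i\not\equiv\tilde u_i$, and let $m_0,m_1$ be the infimum and supremum of the set where they differ. The two graphs meet above $m_0$ and $m_1$, at points $P,P'\in S$. By convexity and the Lipschitz bound, the region between the graphs lies in the set in Eq. (3). Thus $\int|\tilde u_i-u_i|\le\beta(S)$, which proves Eq. (4).

For equality, take a maximising set in Eq. (3). It is convex and contains $P$ and $P'$. Its upper and lower boundaries have monotone slopes, lying in $[-1/R,1/R]$ at both ends and hence throughout. They are therefore runs. Traverse them $k$ times. $\square$

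---

## 4. Rooms, passes and the four laws

### 4.1 Contacts and critical poses

A *contact* at $q$ is a body point and an obstacle point at distance $c(q)$. Its *normal* is the line through them. Its *wrench* is the differential, with respect to the pose, of the distance between those two material points. A pose is *critical* if zero lies in the convex hull of its wrenches.

A critical pose is *nondegenerate* if the following hold.

1. It has $j\in\{2,3,4\}$ contacts, and the distance $f_i$ between body and obstacle near the $i$-th contact is smooth in the pose. Thus $c=\min_i f_i$ nearby.
2. The wrenches $df_i$ have rank $j-1$, and $\sum\mu_i\,df_i=0$ for positive weights with sum one.
3. The Hessian $H$ of $\sum\mu_if_i$ is nondegenerate on $\bigcap\ker df_i$.

Near such a pose, the *ridge* $\{f_1=\dots=f_j\}$ is a manifold of dimension $4-j$. On it, $c$ is a Morse function with Hessian $H$. On a slice transverse to the ridge the $df_i$ span positively, so $c$ falls strictly along every ray leaving the ridge.

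A **room** is a component of $\{c>A\}$. At a nondegenerate critical pose with $c=A$ there are three cases:

- If $H$ has no positive direction, the pose is isolated in $\{c\ge A\}$.
- If $H$ has two positive directions, the nearby part of $\{c\ge A\}$ lies in the closure of a single room.
- If $H$ has exactly one, the nearby part of $\{c\ge A\}$ has two sides meeting only at the pose. Each lies in the closure of one room. We call the pose a **pass**.

A pass has two or three contacts.

### 4.2 The five kinds of pass

Take the pass as the reference pose.

**Two contacts.** The normals coincide and $df_2=-df_1$. On the $(m,\theta)$-plane write $df_1=p\,dm+r\,d\theta$. Up to scale, the only slip-free motion that preserves both distances to first order is

$$
\chi=p\,\partial_\theta-r\,\partial_m .
$$

It is the rotation about the point where the normal meets the axle line, at distance $|r/p|$ from the axle midpoint. Put $H_\chi=H(\chi,\chi)$. Two questions classify the pass.

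- *Can the car make this motion?* The pass is **steerable** if $|r|>R|p|$ and **unsteerable** if $|r|<R|p|$. In the second case put $\sigma=R/(R^2p^2-r^2)$.
- *Does the motion gain room?* The pass is **opening** if $H_\chi>0$ and **jamming** if $H_\chi<0$.

Let $\nu$ be the tangent to the ridge with $H(\chi,\nu)=0$ and $\omega(\nu)=1$. Then $H_\nu=H(\nu,\nu)$ and $H_\chi$ have opposite signs.

**Three contacts.** The ridge is a curve. We require $\omega\neq0$ on its tangent, which says that the common point of the three normals is off the axle line. Let $\nu$ be the tangent with $\omega(\nu)=1$, and put $H_\nu=H(\nu,\nu)>0$. The cross-section of the pass is the triangle

$$
\Delta=\{(m,\theta):df_i(m\,\partial_m+\theta\,\partial_\theta)\ge-1,\ i=1,2,3\}.
$$

**Table 1. The cost $W(\varepsilon)$ of a pass.**

| Kind of pass | $W(\varepsilon)$ |
|---|---|
| Two contacts, steerable, opening | $0$ |
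| Two contacts, unsteerable, opening | $\dfrac{\pi}{\sigma\sqrt{2H_\chi}}\;\varepsilon^{-1/2}$ |
| Two contacts, steerable, jamming | $\dfrac32\sqrt{-H_\chi/H_\nu}\;\varepsilon^{-1}$ |
| Two contacts, unsteerable, jamming | $\dfrac{\pi}{\sigma\sqrt{2H_\nu}}\;\varepsilon^{-3/2}$ |
| Three contacts | $\dfrac{2\pi}{\beta(\Delta)\sqrt{2H_\nu}}\;\varepsilon^{-3/2}$ |

With two contacts the exponents add. A motion too tight to steer contributes $1/2$, and a motion that jams contributes $1$.

**Proposition 1 (crossing a pass).** Each pass in Table 1 has a local coordinate $\tau$ whose sign distinguishes its two sides. For every $\eta>0$ it has a neighbourhood $U$ with the following properties.

(i) For every $\delta>0$ and all small $\varepsilon$, each admissible path in $U\cap\{c>A-\varepsilon\}$ joining $\tau\le-\delta$ to $\tau\ge\delta$ has at least $(1-\eta)W(\varepsilon)$ reversals.

(ii) Fixed poses in the rooms on its two sides can be joined in $\{c>A-\varepsilon\}$ with at most $(1+\eta)W(\varepsilon)+O(1)$ reversals.

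Appendix A gives the proof.

### 4.3 The classification

Call a task **regular** if three conditions hold:

- The region free of obstacles is bounded.
- Every critical pose with $c=A$ is nondegenerate, and every pass is of a kind in Table 1.
- Each of the start and goal either lies in a room, or is non-critical and can enter a room by one manoeuvre with $c>A$ after its first instant.

A *route* is a path from the start's room to the goal's room in the graph whose vertices are rooms and whose edges are passes.

**Theorem 1 (the four laws).** A regular task has finitely many passes, and as $\varepsilon\to0$,

$$
\boxed{\,N(\varepsilon)=(1+o(1))\min_{\text{routes}}\ \sum_{\text{passes on the route}}W(\varepsilon)\;+\;O(1).\,} \tag{5}
$$

Consequently, either $A_K=A_\infty$ for all large $K$, or

$$
N(\varepsilon)\sim C\varepsilon^{-\alpha},\qquad A_\infty-A_K\sim (C/K)^{1/\alpha},\qquad \alpha\in\{\tfrac12,1,\tfrac32\}, \tag{6}
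$$

with $C>0$ determined by Eq. (5) and Table 1.

*Proof.* The set $X=\{c\ge A\}$ is compact. Contacts vary upper semicontinuously, so the critical poses at level $A$ form a compact set. A critical pose near a nondegenerate one needs all $j$ contacts, and is then a critical point of $c$ on the ridge. Nondegenerate critical poses are therefore isolated, and there are finitely many at level $A$.

We next label the points of $X$ other than passes. At a non-critical pose, some direction is positive on every wrench. Then $c$ increases at a uniform rate in that direction throughout a neighbourhood (compare Baryshnikov et al., 2014, Lemma 3.3). Push a much smaller ball a fixed distance that way. Its image lies in one room, and every point of $X$ in the ball is joined to that room through $\{c>A\}$.

Together with Section 4.1, this shows that each point of $X$ other than a pass is either isolated in $X$ or in the closure of exactly one room. Label it by itself or by that room. The label is locally constant.

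*Lower bound.* Fix $\eta$. Choose small disjoint open balls about the passes, with closures inside the neighbourhoods of Proposition 1 and avoiding the start and goal. Outside the balls, $X$ splits into finitely many compact label classes at positive distance from each other.

As $\varepsilon\to0$, the part of $\{c\ge A-\varepsilon\}$ outside the balls shrinks to those classes. For small $\varepsilon$ it inherits a locally constant label. By compactness there is also a fixed $\delta>0$ such that its points on the boundary of a ball have $|\tau|\ge\delta$ and carry the label of their side.

A path with $c>A-\varepsilon$ can therefore change label only by crossing a ball from one side to the other. Its crossings occupy disjoint time intervals and include those of some route. Proposition 1(i) gives the lower bound.

*Upper bound.* Follow a cheapest route, using Proposition 1(ii) at the passes and Lemma 1 inside the rooms. Letting $\eta\to0$ proves Eq. (5).

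There are finitely many routes, so the minimum in Eq. (5) is zero or asymptotic to $C\varepsilon^{-\alpha}$. Finally, $A-A_K<\varepsilon$ exactly when $N(\varepsilon)\le K$, which gives the statements about $A_K$. $\square$

A *smooth scene* consists of a compact body and a bounded free region, each bounded by finitely many disjoint smooth simple closed curves. Neither need be convex.

**Theorem 2 (regularity is generic).** Fix $R$ and the position of the axle in body coordinates. For a residual set of smooth scenes, in the $C^\infty$ topology, almost every choice of start and goal with $A_\infty>0$ is a regular task.

Appendix B gives the proof. The classical worst case $\varepsilon^{-2}$ is thus exceptional.

### 4.4 One yard shows all four laws

From here on the car is an $\ell\times w$ rectangle with diagonal $D$. Its rear axle lies a distance $e>0$ behind its centre.

Let the yard be the intersection of two discs of radius $\varrho>k+D/2$ centred at $(0,\pm k)$, with $k>0$. The car starts at the centre with heading $0$ and must end there with heading $\pi$. At a fixed heading, $c$ is concave where positive and even in the position of the body centre, so the centre of the yard is best. It follows that $A=\varrho-k-D/2$. The critical poses at that level are the four centred poses with a vertical diagonal.

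Each has two contacts. For rotation about the point at height $x$ on that diagonal, the law of cosines gives

$$
H=\frac{kD/2-x^2}{k+D/2}. \tag{7}
$$

This takes both signs, so the pose is a pass. The diagonal meets the axle line at $|x|=eD/\ell$, a distance $ew/\ell$ from the axle midpoint. The passes are therefore steerable when $R<ew/\ell$ and jamming when $k<2e^2D/\ell^2$. The two conditions are independent, so all four laws occur.

Shavit's car has $\ell=4.50$ m, $w=1.80$ m, $e=1.35$ m and $R=3.856$ m. Its exponent in this yard changes from $1/2$ to $3/2$ as $k$ falls through about $0.87$ m.

### 4.5 The turnaround constant

**Corollary 1 (sharp turnaround law).** Suppose $R\ell>ew$. The least number of manoeuvres that turns the car end for end in an unbounded straight corridor of width $D+\varepsilon$ is asymptotic to

$$
\frac{2\sqrt2\,\pi\,(R^2\ell^2-e^2w^2)}{R\,\ell\,D^{3/2}}\;\varepsilon^{-1/2}. \tag{8}
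$$

*Proof.* Position along the corridor plays no part. Let $z$ be the offset of the body centre from the corridor's axis. Let $\varphi$ be the heading, measured from one at which a diagonal lies straight across the corridor. Near $\varphi=0$ the car fits when

$$
|z|\le\tfrac12\varepsilon+\tfrac12D(1-\cos\varphi).
$$

Since $\dot z=v\sin\theta+e\dot\theta\cos\theta$, we have $|p|=\ell/D$, $|r|=ew/D$ and $H_\chi=Dp^2/2$. The unsteerable opening case of Appendix A.1 applies, with the coordinate $t$ absent and $\varepsilon/2$ in place of $\varepsilon$. A half-turn must cross two such headings. By Lemma 1 the rest costs $O(1)$. $\square$

For Shavit's car the coefficient is about $14.17$.

---

## 5. Reverse-in and forward-in at a perpendicular bay

Let the aisle be the strip $-b<y<0$, and let the bay be $0<x<a$, $0\le y<L$. Put $F=(a-w)/2$ and assume

$$
w<a<b,\qquad a\le\tfrac56\ell,\qquad 0<e\le\tfrac12\ell,\qquad L\ge\ell+2F. \tag{9}
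$$

The turning radius is arbitrary. The car starts anywhere on the aisle's centreline, aligned with the aisle. It ends centred in the bay with clearance $F$, nose first in task $T_F$ and tail first in task $T_R$.

Let $G(\phi)$ be the supremum of the clearance over all positions in which the car's axis makes an angle $\phi\in[0,\pi/2]$ with the aisle. Both tasks have eventual access $A=\min(F,\min G)$. Let

$$
\Phi=\{\phi\in(0,\pi/2):G(\phi)=A\}
$$

be the set of angles at which the turn is the bottleneck.

At such an angle, one contact joins a corner of the bay mouth to a point on the car's side. Let $e_\phi$ be the signed distance of that point from the middle of the side, measured toward the end entering the bay.

**Theorem 3 (backing in wins at large budgets).** Assume Eq. (9) and $A>0$. Then $A_K(T_R)\ge A_K(T_F)$ for all sufficiently large $K$. More precisely:

(a) If $\Phi$ is empty, both margins equal $F$ for all large $K$.

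(b) Otherwise $\Phi$ is finite, every $e_\phi$ is positive, and $A_K(T_F)<A$ for every $K$. Writing $N_R,N_F$ for the two reversal counts,

$$
\boxed{\ \limsup_{\varepsilon\to0}\frac{N_R(\varepsilon)}{N_F(\varepsilon)}\le\rho:=\max_{\phi\in\Phi}\frac{|e-e_\phi|}{e+e_\phi}<1,\qquad
\limsup_{K\to\infty}\frac{A-A_K(T_R)}{A-A_K(T_F)}\le\sqrt\rho.\ } \tag{10}
$$

Case (b) holds whenever $A<F$, and in particular whenever $b\le\ell+F$.

Appendix C gives the proof, and its mechanism is simple to describe. At the bottleneck the body must rotate about a pivot abreast of the mouth's corner. When the aisle is wider than the bay, that pivot lies in the half of the car that enters first. The rear axle must be shunted sideways in proportion to its distance along the car from the pivot. Backing in makes that distance $|e-e_\phi|$, whereas driving in makes it $e+e_\phi$. Lemma 2 then shows that each reversal buys at least as much sideways motion when backing in.

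As a numerical illustration, put Shavit's car and $2.80$ m bay on a $3.60$ m aisle. Then $\phi\approx51.9^\circ$, $A\approx0.183$ m and $e_\phi\approx0.537$ m, so $\rho\approx0.43$.

The condition $b>a$ cannot be dropped. With the same car, a $3.20$ m bay and a slightly narrower aisle, forward-in wins at all large budgets (Appendix C, Step 8).

---

## 6. Established results and this paper's claims

| Component | Status |
|---|---|
| The margins $A_K$, $A_\infty$ and the count $K^*$ | Shavit (2026) |
| Following a curve by small loops (Lemma 1) | Established; proved here in the form needed |
| Critical poses as balanced contacts | Established |
| Isoperimetric inequality for shunting (Lemma 2) | Proved here |
| Four laws with exact constants, and their genericity (Theorems 1–2) | Proved here |
| Turnaround exponent $1/2$ | Shavit (2026) |
| Exact turnaround constant (Corollary 1) | Proved here |
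| Large-budget dominance of reverse-in under Eq. (9) (Theorem 3) | Proved here |

---

## 7. Claim boundary and future analytic work

The results are asymptotic. We give no explicit budget beyond which Theorem 3 applies, so they do not replace certificates at one or two reversals. They concern optimal paths in the ideal model and make no claim about drivers' judgments.

Theorem 2 concerns smooth scenes. Theorem 1 applies to a polygonal task when it is regular, and parallel walls can destroy regularity. For that reason the corridor and the bay are treated directly. Two questions remain open: which further laws occur in degenerate polygonal scenes, and whether some geometric condition makes reverse-in at least as good at every budget when the first gear is free.

---

## Appendix A. Derivation of the cost of a pass

Fix a small $\eta>0$, then shrink the neighbourhood of the pass $q_0$, then take $\varepsilon$ small. We write $\approx$ and $\lessapprox$ for equality and inequality up to a factor $1+O(\eta)$, with constants depending only on the pass. A term $o(1)$ can be made as small as required, given $\eta$.

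The integrals below diverge only at the origin as $\varepsilon\to0$. Restricting them to $[-\delta,\delta]$ does not change their leading terms. Each construction ends at a fixed distance from $q_0$, with spare clearance bounded below, and Lemma 1 joins it to the rooms at cost $O(1)$.

### A.1 Two contacts

*Step 1: coordinates.* Put $z=(f_1-f_2)/2$ and $\bar f=(f_1+f_2)/2$. Then $c=\bar f-|z|$ and $d\bar f(q_0)=0$.

The planes $\ker\omega$ cut a line field on the surface $\{z=0\}$. Choose coordinates $(s,t)$ on the surface with $t$ constant along that field, and with $\partial_s=\chi$ and $\partial_t=\nu$ at $q_0$. Apply the Morse lemma in $s$ with parameter $t$, and then in $t$. This preserves those properties and gives

$$
\bar f-A=\tfrac12H_\chi s^2+\tfrac12H_\nu t^2
$$

on the surface.

Choose a vector field $Z$ with $\omega(Z)=0$ and $dz(Z)=1$. Extend $s$ and $t$ to be constant along $Z$. Then $\omega(\partial_z)=0$ everywhere and $\omega(\partial_s)=0$ on $z=0$. Hence $\omega$ is a nonzero multiple of $dt-kz\,ds$ for a smooth function $k$.

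At $q_0$ the multiple is $1$, and $k=-d\omega(Z,\chi)=(dm\wedge d\theta)(Z,\chi)=dz(Z)=1$. So along admissible paths,

$$
c-A=\tfrac12H_\chi s^2+\tfrac12H_\nu t^2-(1+o(1))|z|,\qquad dt=(1+o(1))\,z\,ds. \tag{A1}
$$

*Step 2: admissible directions.* We may still choose $Z(q_0)$. The forward full-lock velocities are $R\partial_m\pm\partial_\theta$, on which $dz=Rp\pm r$.

In the unsteerable case these two values have the same sign. Divide each velocity by its value, and let $Z(q_0)$ be the midpoint of the results. The results are then $Z\pm\sigma\chi$. Hence $z$ is monotone on each manoeuvre, and the steering limit is $|ds|\le(\sigma+o(1))|dz|$.

In the steerable case take $Z(q_0)=\partial_\theta/r$. Then $s$ is monotone on each manoeuvre, and every slip-free direction with $|dz/ds|$ small is admissible.

*Step 3: opening passes.* Take $\tau=s$. If the pass is steerable, the $s$-axis is one manoeuvre with $c\ge A$.

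Suppose it is unsteerable, and put $h(s)=\varepsilon+\frac12H_\chi s^2$. Since $H_\nu<0$, Eq. (A1) forces $|z|\lessapprox h(s)$. Let $\bar h$ be the maximum of $h$ on one manoeuvre. By Step 2, $s$ varies by $\lessapprox2\sigma\bar h$ there. Because $h'=o(1)$, we have $h\approx\bar h$ throughout the manoeuvre.

Each manoeuvre therefore changes $\int ds/(2\sigma h)$ by $\lessapprox1$. Up to a factor $1+O(\eta)$, a crossing needs at least

$$
\int\frac{ds}{2\sigma h(s)}\sim\frac{\pi}{\sigma\sqrt{2H_\chi}}\,\varepsilon^{-1/2}
$$

manoeuvres.

For the upper bound, zigzag outward from $q_0$ in each direction, with slopes $ds/dz=\pm(1-\eta)\sigma$, between the curves $z=\pm(1-\eta)h(s)$. Each full leg advances the integral by $\approx1$. Along the way $|t|\le2|s|h(s)$, so $H_\nu t^2=o(1)h$. By Eq. (A1), the spare clearance is at least $\eta h/2$.

*Step 4: jamming passes.* Take $\tau=t$ and put $h(t)=\varepsilon+\frac12H_\nu t^2$. Equation (A1) forces

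$$
|z|\lessapprox h(t)-\tfrac12|H_\chi|s^2 .
$$

On one manoeuvre $t$ varies by $\lessapprox\int|z|\,|ds|$. By the monotonicity in Step 2, this is $\lessapprox\Lambda(\bar h)$, where

$$
\Lambda(h)=
\begin{cases}
\displaystyle\sigma\int_{-h}^{h}|z|\,dz=\sigma h^2 & \text{(unsteerable)},\\[2mm]
\displaystyle\int\bigl(h-\tfrac12|H_\chi|s^2\bigr)_+ds=\tfrac43h\sqrt{2h/|H_\chi|} & \text{(steerable)}.
\end{cases}
$$

Since $\Lambda(h)=o(1)h$, again $h\approx\bar h$ throughout the manoeuvre. Each manoeuvre changes $\int dt/\Lambda(h(t))$ by $\lessapprox1$. The two entries in Table 1 follow from

$$
\int_{\mathbb R}\frac{dt}{h^2}=\frac{\pi}{\sqrt{2H_\nu}}\,\varepsilon^{-3/2},\qquad
\int_{\mathbb R}\frac{dt}{h^{3/2}}=2\sqrt{\frac2{H_\nu}}\,\varepsilon^{-1}. \tag{A2}
$$

For the upper bound, start on the $t$-axis and freeze $h=h(t)$. Use a loop in the $(s,z)$-plane:

- if unsteerable, the rhombus with vertices $(0,\pm(1-\eta)h)$ and $(\pm(1-2\eta)\sigma h,0)$;
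- if steerable, the lens $|z|=(1-\eta)h-\frac12|H_\chi|s^2$, whose slopes are $O(\sqrt h)$.

Each loop takes two admissible manoeuvres and encloses area $\approx2\Lambda(h)$. Move to it in one manoeuvre, go round it $\lceil1/\eta\rceil$ times in the sense that increases $t$, and return to the axis in one manoeuvre. Meanwhile $h(t)$ changes by $o(1)h$, so Eq. (A1) keeps $c>A-\varepsilon$. The integral advances by $\approx1$ per manoeuvre. Repeat until the pass is crossed. $\square$

### A.2 Three contacts

We prove a version that needs only one derivative, for use in Appendix C.

**Lemma A1.** Suppose $c=\min(f_1,f_2,f_3)$ near $q_0$, where the $f_i$ are $C^1$, equal $A$ at $q_0$, and satisfy condition 2 of Section 4.1. Suppose $g=c-A$ has a strict local minimum at $q_0$ along the ridge, and $\omega\ne0$ on the ridge's tangent. Then Proposition 1 holds with $\tau=n$ and

$$
W(\varepsilon)=\frac{2}{\beta(\Delta)}\int\frac{dn}{(\varepsilon+g(n))^2}, \tag{A3}
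$$

the integral being over a small fixed interval about $0$.

When $g\sim\frac12H_\nu n^2$, Eq. (A2) gives the last row of Table 1.

*Proof. Step 1: blocks.* Write the ridge as $(m,\theta)=\Gamma(n)$, and let $\|\cdot\|_\Delta$ be the gauge of $\Delta$. The mean value theorem gives

$$
c-A=g(n)-(1+o(1))\,\|(m,\theta)-\Gamma(n)\|_\Delta .
$$

Put $h=\varepsilon+g$. Cut the range of $n$ into blocks $[n_i,n_{i+1}]$ with $n_{i+1}=n_i+\eta h_i$, where $h_i=h(n_i)$.

Both $g$ and $\Gamma$ are Lipschitz. For $|n-n_i|\le2\eta h_i$, the slice of $\{c>A-\varepsilon\}$ therefore lies between the two triangles

$$
S_i^\pm=\Gamma(n_i)+(1\pm M\eta)h_i\Delta,
$$

where $M$ is independent of $\eta$. By Eq. (2), each manoeuvre projects to a run for the radius $(1-\eta)R$. Conversely, each run for the radius $(1+\eta)R$ lifts to a manoeuvre.

Let $m_i$ be the first coordinate of $\Gamma(n_i)$. Along an admissible path projecting into $S_i^+$, the change in $n$ is

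$$
\int(m-m_i)\,d\theta+m_i\int d\theta . \tag{A4}
$$

The second term is at most $\eta^2h_i$ in size, however long the path, because $m_i=o(1)$ and $\theta$ ranges over an interval of length $O(h_i)$.

*Step 2: lower bound.* A crossing contains subpaths, disjoint in time, that cross the successive blocks while staying inside them. Suppose the $i$-th has $k_i$ reversals. Close its projection by a zigzag of length $O(h_i)$, with $O_\eta(1)$ runs, inside a copy of $S_i^+$ enlarged by the factor $1+\eta$. Lemma 2 and Eq. (A4) give

$$
\eta h_i\lessapprox\bigl(\tfrac12k_i+O_\eta(1)\bigr)\beta(\Delta)h_i^2 .
$$

Since $h_i=o(1)$, the term $O_\eta(1)$ is negligible. Hence

$$
\frac2{\beta(\Delta)}\int_{n_i}^{n_{i+1}}\frac{dn}{h^2}\approx\frac{2\eta}{\beta(\Delta)h_i}\lessapprox k_i .
$$

Sum over the blocks.

*Step 3: upper bound.* In block $i$, repeat the extremal loop of Lemma 2 for $S_i^-$ and the radius $(1+\eta)R$. Each circuit takes two manoeuvres and advances $n$ by $\approx\beta(\Delta)h_i^2$. By Eq. (A4), the excursions of $n$ during a circuit are $O(\eta^2h_i)$, so the path stays where $S_i^-$ is free.

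When $n$ reaches $n_{i+1}$, zigzag to the next block's loop through the overlapping triangles $S_i^-$ and $S_{i+1}^-$. This takes $O_\eta(1)$ manoeuvres and changes $n$ by $O(\eta^2h_i)$. Increasing $M$ by one leaves room for the zigzag. Each block thus costs $\approx2\eta/(\beta(\Delta)h_i)$ manoeuvres. $\square$

---

## Appendix B. Proof that regularity is generic

Describe a boundary point by its position, unit normal and curvature, four numbers in all. In a smooth scene either end of a contact determines the other. So $j$ contacts involve $2j$ distinct boundary points, whose data lie in a space of dimension $8j$.

We use the following consequence of the multijet transversality theorem (Golubitsky & Guillemin, 1973, Chapter II, Theorem 4.13). If a semialgebraic subset of that space has codimension greater than $2j$, then for a residual set of scenes no $2j$ distinct boundary points have their data in it. It suffices to show that each failure of regularity at a critical pose has dimension less than $6j$.

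*Step 1: counting.* The data of $j$ simultaneous contacts are determined by the body data, the obstacle curvatures, the pose and the clearance. Their dimension is at most $5j+4$. For $j=5$ this is less than $6j$, so generically no pose has five contacts.

A wrench is never zero, so a critical pose has $j\ge2$. Criticality makes the two normals coincide when $j=2$, and makes the three normals concurrent or parallel when $j=3$. For $j=2,3,4$ it thus imposes $4-j$ conditions on the body data, leaving dimension at most $6j$. Any further condition that lowers the dimension fails generically.

*Step 2: the normals.* Each of the following lowers the dimension:

- for $j=4$, three of the wrenches are dependent;
- for $j=3$, two normals are parallel or equal, or the common point lies on the axle line;
- for $j=2$, the normal is parallel or equal to the axle line, or meets it at distance $R$ from the axle midpoint.

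Excluding them gives condition 2, together with $\omega(\nu)\ne0$ for three contacts and $|r|\ne R|p|$ for two.

*Step 3: the curvatures.* We may also exclude zero curvatures, and contacts whose two centres of curvature coincide. At a contact with clearance $d$ and curvatures $\kappa,\kappa'$, consider the distance as a function of the two arc lengths. Its Hessian determinant is $(\kappa+\kappa'+d\kappa\kappa')/d$, which vanishes only when the centres coincide. So each $f_i$ is smooth, which is condition 1. Its Hessian depends only on second-order data and equals that for the two osculating circles.

Rotate the body at unit rate about a point of the normal. Let $x_i$ and $x_i'$ be the signed positions, measured from that point toward the obstacle, of the body's and the obstacle's centres of curvature. The law of cosines gives

$$
f_i''=\frac{x_ix_i'}{x_i'-x_i}.
$$

With the normals fixed, $\sum\mu_if_i''$ is a nonzero rational function of the centres. Hence generically $H_\nu\neq0$ for three contacts and $H_\chi\ne0$ for two. For two contacts $\det H$ is also rational in the centres, and Eq. (7) shows that it is not identically zero. This gives condition 3.

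*Step 4: start and goal.* For the axle line to be normal to the body is two conditions on one boundary point, so generically it is not. By Rademacher's theorem, $c$ is differentiable at almost every pose. At such a pose with $c>0$, every wrench equals $dc$, so the pose is not critical. Since no normal is the axle line, $dc$ is not a multiple of $\omega$. One of the four full-lock arcs therefore increases $c$ at once. $\square$

---

## Appendix C. Derivation of the entry-direction theorem

Let $f_1,f_2,f_3$ be the distances from the car to the far wall $\{y\le-b\}$, the right quadrant $\{x\ge a,\ y\ge0\}$ and the left quadrant $\{x\le0,\ y\ge0\}$.

*Step 1: reduction to the heading.* Lowering the car decreases no distance except $f_1$. Once $f_1$ is at most slightly above $F$, the bay's back wall is farther than $F$, because $D<\ell+w$ and $b>w+2F$. Sliding right does not decrease $f_3$ or increase $f_2$.

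For $0<d\le F$, the poses of one heading with $c>d$ therefore form a connected set: lower any two until $f_1$ is just above $d$, then slide. Hence $\{c>d\}$ is connected over any interval of headings on which $G>d$.

Each task must cross a full quadrant of headings, and needs to cross only one. The nose points toward the bay in that quadrant for $T_F$, and the tail does for $T_R$. The two quadrants available to each task are mirror images. So $A=\min(F,\min G)$ for both tasks, and we may take the car's axis to point toward the bay along $(\cos\phi,\sin\phi)$.

*Step 2: the end headings.* We have $G(0)\ge(b-w)/2>F$ and $G(\pi/2)\ge F$.

Suppose $b\le\ell+F$, and place the car with $f_1=F$ at $\phi=\pi/2-\delta$. Its rightmost corner lies at most $\ell\delta^2/2$ below the mouth line $y=0$. Let $y_0$ be that depth, or zero if the corner is above the line. At height $y_0$ above the corner, the body dilated by $F$ has a horizontal chord of length at least

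$$
\frac{w+F-y_0\sin\delta}{\cos\delta}+\sqrt{F^2-y_0^2}=a+\tfrac12(w+F)\delta^2+O(\delta^3).
$$

This exceeds $a$ for small $\delta$, and still does if $F$ is reduced slightly. Hence $A<F$.

So if $A=F$, then $b>\ell+F$. One straight manoeuvre with $c\ge F$ then joins the goal to a pose just outside the mouth with $c>F$.

In every case, $G>A$ at both end headings, and both start and goal connect to rooms at bounded cost. If $\Phi$ is empty, then $A=F$, and Step 1 and Lemma 1 prove (a).

*Step 3: the bottleneck pose.* Fix $\phi\in\Phi$, and let $E=\ell\sin\phi+w\cos\phi$. Then $b-E<2A$. Otherwise, putting $f_1=A$ with the top corner under the middle of the mouth gives $f_2,f_3>A$, and a small lift gives $c>A$. Positions far from the mouth therefore have clearance bounded away from $A$, and $G(\phi)$ is attained.

Lower an optimal pose until $f_1=A$. Under horizontal sliding, $f_3$ is convex, nondecreasing, and below $A$ far to the left. So its slope is positive wherever $f_3\ge A$. Likewise $f_2$ has negative slope wherever $f_2\ge A$. If either exceeded $A$, a small slide and lift would give $c>A$. Thus $f_1=f_2=f_3=A$, and the abscissa is unique. No side of the car is parallel to a wall, so nearest pairs are unique and the $f_i$ are $C^1$.

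Name the lowest, rightmost, highest and leftmost corners $V_1,V_2,V_3,V_4$. Use body coordinates $(\xi,\zeta)$ with $V_2=(0,0)$, $V_1=(\ell,0)$ and $V_3=(0,w)$.

The third contact lies on the side $V_3V_4$. It is not at $V_4$, whose depth is $b-A-w\cos\phi>A$. It is not at $V_3$, since that would give $a\le2A+w\sin\phi<a$. So it joins the mouth's left corner to an interior point of the side. That corner has body coordinates $(\xi_0,w+A)$ with $0<\xi_0<\ell$, and $e_\phi=\ell/2-\xi_0$.

In body coordinates, the translational gradients of $f_1,f_2,f_3$ are

$$
(-\sin\phi,\cos\phi),\qquad(\cos\gamma,\sin\gamma),\qquad(0,-1), \tag{C1}
$$

for some $\gamma\in(\phi-\pi/2,\phi]$. They span the plane positively. Lifting strictly lowers $f_3$, so the optimal pose is unique. By compactness, all nearly optimal poses at nearby headings are close to it.

The ridge is thus a $C^1$ curve parametrised by heading, and $c=G$ on it. Since $G'(\phi)=0$, every $df_i$ vanishes on its tangent. Condition 2 follows, and the tangent is a rotation about a point $P$ on all three normals:

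$$
P=(\xi_0,\zeta_0),\qquad \zeta_0=(\ell-\xi_0)\cot\phi. \tag{C2}
$$

*Step 4: the second contact is at $V_2$.* If $\gamma<\phi$, the obstacle point of the second contact is the mouth's right corner. Its body coordinates are $(\xi_0-a\cos\phi,\ w+A-a\sin\phi)$.

Suppose $\gamma\le0$. That corner lies beyond the end $\xi=0$, so $\xi_0<a\cos\phi$. Its normal reaches $P$ with nonpositive slope, so $\zeta_0\le w+A-a\sin\phi<a(1-\sin\phi)$. By Eq. (C2),

$$
\ell<a\bigl(\cos\phi+(1-\sin\phi)\tan\phi\bigr)<\tfrac65a .
$$

With $s=\sin\phi$, the last inequality is equivalent to $1.56s-4s^3<0.44$, and the left side is below $0.38$ on $[0,1]$. This contradicts Eq. (9). Hence $\gamma>0$, the contact is at $V_2$, and $\zeta_0=\xi_0\tan\gamma$.

Write $V_2=(x_2,-y_2)$ in scene coordinates. Then $y_2=b-A-\ell\sin\phi$ and $x_2\sin\phi+y_2\cos\phi=w+A$. Also, either $x_2=a-A$ or $(a-x_2)^2+y_2^2=A^2$. So, with $Q=a\sin\phi+y_2\cos\phi-w-A$, either

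$$
Q=A\sin\phi\qquad\text{or}\qquad Q^2=(A^2-y_2^2)\sin^2\phi .
$$

Both are trigonometric polynomial equations, and both fail at $\phi=0$ because $b>w+2A$. Therefore $\Phi$ is finite, and each of its points is a strict local minimum of $G$.

*Step 5: the pivot lies in the entering half.* Put

$$
u=\frac{\ell-\xi_0}{\xi_0}=\tan\gamma\tan\phi .
$$

We must show $u>1$. The height of the mouth's left corner above $V_1$ gives

$$
b=A+(\ell-\xi_0)\sin\phi+(w+A)\cos\phi. \tag{C3}
$$

If $\gamma=\phi$, this is the classical geometry of a rectangle rounding a corner. We have $\xi_0=\ell\cos^2\phi$ and $a=A+\xi_0\cos\phi+(w+A)\sin\phi$, so

$$
b-a=(\sin\phi-\cos\phi)\bigl(\ell+\ell\sin\phi\cos\phi-w-A\bigr). \tag{C4}
$$

The last factor is positive. Thus $b>a$ gives $\phi>\pi/4$ and $u>1$.

If $\gamma<\phi$, the mouth's right corner is at $-A(\cos\gamma,\sin\gamma)$. Hence $\xi_0=a\cos\phi-A\cos\gamma$ and $w+A=a\sin\phi-A\sin\gamma$. Substituting in Eq. (C3),

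$$
b=a(1+u)\sin\phi\cos\phi+A\Bigl(1-u\,\frac{\cos\gamma}{\sin\phi}\Bigr).
$$

If $u\le1$, then $\cos\gamma\ge\sin\phi$. Since $A\le a/2$, we would have $b\le\frac12a(1+u)+A(1-u)\le a$, a contradiction. So $0<e_\phi<\ell/2$ in both cases.

*Step 6: the cross-sections are nested.* The two tasks have the same footprint at the pass and differ only in where the axle is. Let $\lambda$ be the axle's $\xi$-coordinate minus $\xi_0$:

$$
\lambda_F=e_\phi+e,\qquad \lambda_R=e_\phi-e .
$$

Assume for now that $\lambda_R\ne0$. Measure $m$ along $\xi$ and $\theta$ from $\xi$ toward $\zeta$. These sign choices do not affect $\beta$. A slip-free displacement $(m,\theta)$ moves the body point at $P$, to first order, by

$$
(X,Y)=\bigl(m-(\zeta_0-w/2)\theta,\ -\lambda\theta\bigr).
$$

All three normals pass through $P$, so each $df_i$ is the product of $(X,Y)$ with a vector in Eq. (C1). The conditions $df_i\ge-1$ thus define one triangle in the $(X,Y)$-plane, common to both tasks. Its base lies on $Y=1$. The foot of its altitude divides the base in the ratio $\tan\gamma:\cot\phi=u:1$.

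The shear $(m,\theta)\mapsto(X,\theta)$ is also common to both tasks. In the $(X,\theta)$-plane, $\Delta_F$ and $\Delta_R$ have bases of equal length and heights proportional to $1/|\lambda_F|$ and $1/|\lambda_R|$.

If $\lambda_R>0$, translate them to share a base. Their apexes lie on the same altitude and $\Delta_R$ is taller, so it contains $\Delta_F$.

If $\lambda_R<0$, translate $-\Delta_R$ to share a base with $\Delta_F$. Its altitude divides the base in the ratio $1:u$. Above the foot of $\Delta_F$'s altitude it has $1/u$ of its full height. So it contains $\Delta_F$ provided $|\lambda_R|/\lambda_F\le1/u$, that is,

$$
\frac{e-e_\phi}{e+e_\phi}\le\frac{\ell/2-e_\phi}{\ell/2+e_\phi}.
$$

This holds because $e\le\ell/2$. In both cases,

$$
\beta(\Delta_R)\ge\beta(\Delta_F). \tag{C5}
$$

*Step 7: the counts.* Let $J_\phi(\varepsilon)$ be the integral of $(\varepsilon+G-A)^{-2}$ over a small interval about $\phi$. It tends to infinity because $G$ is Lipschitz. At the pass, $|\omega|=|\lambda|\,|d\phi|$ along the ridge. By Lemma A1, the cost of the pass is asymptotic to

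$$
\frac{2|\lambda|}{\beta(\Delta)}\,J_\phi(\varepsilon).
$$

If $\lambda_R=0$, Lemma 1 applied to the ridge gives reverse-in the cost $o(J_\phi)$ instead.

By Steps 1–3, a forward-in path must cross a pass for every $\phi\in\Phi$, and both tasks cost $O(1)$ elsewhere. So $N_F\sim W_F$, where $W_F$ is the sum of the forward-in costs. Equation (C5) gives $N_R\le(\rho+o(1))W_F$. This is the first part of Eq. (10).

Since $N_F\to\infty$, the numbers $\varepsilon_K=A-A_K(T_F)$ are positive, and they tend to zero. For $\eta>0$ we have $N_F((1+\eta)\varepsilon_K)\le K$. Also $W_F(t\varepsilon)\le t^{-2}W_F(\varepsilon)$ for $0<t\le1$. Take $\sqrt\rho<t<1$ and $\eta$ small. For large $K$,

$$
N_R(t\varepsilon_K)\le(\rho+o(1))(1+\eta)^2t^{-2}K\le K .
$$

Hence $A-A_K(T_R)<t\varepsilon_K$, which completes the proof of Theorem 3. $\square$

*Step 8: the condition $b>a$ is needed.* Place the car so that three distances are equal: from $V_1$ to the far wall, from $V_2$ to the line $x=a$, and from the mouth's left corner to the line $V_3V_4$. This gives

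$$
G(\phi)\ge\frac{a\sin\phi+b\cos\phi-\ell\sin\phi\cos\phi-w}{1+\sin\phi+\cos\phi}.
$$

By the monotonicity in Step 1, equality holds when the right side is positive, $V_2$ lies inside the bay and $0<\xi_0<\ell$.

Take Shavit's car with $a=b=3.20$ m. The right side is a strictly decreasing function of $\sin\phi+\cos\phi$, with a unique nondegenerate minimum of about $0.197$ m at $\pi/4$. There $V_2$ lies about $0.18$ m inside the bay and $\xi_0=\ell/2$.

This pass persists when $b$ is reduced slightly. Equation (C4) then gives $e_\phi<0$. Steps 6 and 7 apply with the tasks exchanged, so forward-in keeps strictly more clearance at all large budgets.
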